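# Multiple facility location on a network with independent edge failures

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the location of $k$ facilities on an undirected network in which every node is a demand point and the edges fail independently with arbitrary probabilities. We study two objectives: the largest probability with which a node is cut off from all facilities, and the probability that at least one node is cut off. A randomized polynomial time local search finds one placement of $k$ facilities that is within a factor of 21 of optimal for the first objective and 44 for the second. The guarantees hold on every network and have no additive error. If facilities are confined to given candidate sites, the factors are 22 and 44. When all nodes are sites, we also find a ranking of the nodes whose prefixes approximate the first objective within a constant for every $k$. Approximating the first objective within less than $5/4$ is NP-hard, and with node weights no constant ratio is possible unless P = NP.

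**Keywords** Facility location · Independent edge failures · Approximation algorithms · Percolation

## 1 Introduction

We are given an undirected network whose edges may be destroyed by a disaster, and we must place $k$ facilities before the damage is known. A node is serviced if a path of surviving edges joins it to some facility. We wish to minimize either the *node risk*, which is the largest probability with which a node is unserviced, or the *network risk*, which is the probability that some node is unserviced. The first problem is the counterpart of the $k$-center problem (Hochbaum and Shmoys 1985) for unreliable networks.

Earlier algorithms mostly restrict either the failures or the network. Eiselt et al. (1992) allow one failed edge. Melachrinoudis and Helander (1996) and Colbourn and Xue (1998) allow independent failures, but locate one facility on a tree or a series-parallel graph. Santivanez and Melachrinoudis (2007) treat the worst served node, with one facility on a tree. Wolle (2002) evaluates the network risk of a given placement on graphs of bounded treewidth.

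Hassin, Ravi and Salman (2017) looked for failure models in which many facilities can be located on a general network. They replaced independence by a *Linear Reliability Order* (LRO), in which edges fail from the weakest to the strongest. They showed that expected coverage can be maximized exactly under one or two such orders, and that three orders make the problem NP-hard. For independent failures, Hassin et al. (2020) gave an approximation scheme for expected coverage on bidirected trees, and Khanna and Lucier (2014) showed that the greedy algorithm slightly beats $1-1/e$ on undirected networks. A constant ratio for coverage, however, allows a constant fraction of the demand to be lost even when the optimum loses almost none.

Two deterministic problems might seem to capture the risk. One can assign each node to a single facility, as in the clustering of uncertain graphs (Ceccarello et al. 2017), but this ignores the backup provided by other facilities. One can also minimize the failure probability of the likeliest cut, which is the source location problem (Arata et al. 2002), but this ignores the number of cuts. For example, take a cycle of $n$ equally and highly reliable edges, with $k=n/2$. The likeliest cut has the same probability in all placements, while their node risks differ by a factor of order $n^2$. To our knowledge, no constant ratio was known for either risk on general networks.

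We show that one algorithm approximates both risks within a constant under independent failures. It exchanges one facility at a time so as to reduce a third quantity, the expected number of components without a facility. Every node is treated as a demand point, and nodes are unweighted. The ratios are 21 for the node risk and 44 for the network risk, and they become 22 and 44 if facilities are confined to candidate sites. No extra facility is opened. The running time is polynomial even when the optimal risk is exponentially small.

The analysis of the node risk uses the gluing inequality conjectured by Kozma and Nitzan (2024) in their work on critical percolation, and proved in 2026. For the network risk we prove an inequality on the separation of three nodes. Both analyses use the conditional correlation theorem of van den Berg, Häggström and Kahn (2006).

Section 2 defines the problems and states the probabilistic tools. Sections 3 and 4 treat the node risk and the network risk. Section 5 gives a ranking of the nodes that serves all $k$ at once, a bicriteria algorithm for expected unserviced demand, and hardness results. Section 6 lists open questions.

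## 2 Problem definition

Let $G=(V,E)$ be an undirected graph with $n$ nodes. Each edge $e$ fails with a given rational probability $q_e$, independently of the others. We contract the edges that never fail and delete those that always fail, so that $0<q_e<1$. Parallel edges are allowed. Facilities may be opened at a set $S\subseteq V$ of *sites*, and $1\le k\le |S|$.

We write $v\leftrightarrow F$ if a surviving path joins $v$ to a node of $F$, and set

$$f(v,F)=\Pr[v\not\leftrightarrow F],\qquad R(F)=\max_{v\in V}f(v,F),\qquad U(F)=\Pr[v\not\leftrightarrow F\text{ for some }v\in V].$$

The two problems are as follows.

MIN-NODE-RISK: Find $F\subseteq S$, $|F|\le k$, to *minimize* $R(F)$.

MIN-NETWORK-RISK: Find $F\subseteq S$, $|F|\le k$, to *minimize* $U(F)$.

Let $N(F)$ be the expected number of components of the surviving network that contain no node of $F$. Opening a facility at $v$ removes one such component exactly when $v$ was unserviced. Hence

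$$N(F)-N(F+v)=f(v,F). \tag{1}$$

We also have $R(F)\le U(F)\le N(F)\le nR(F)$. All our algorithms are randomized, and their guarantees hold with high probability.

### 2.1 Shares and correlation inequalities

Under an LRO the possible components form a tree. Under independent failures they can overlap arbitrarily, and we work with a fractional division of the nodes among the facilities.

**Definition 2.1** Fix a set $F$. For $a\in F$ let $f_a=f(a,F-a)$. The *share* of $a$ in a node $v$ is
$$s(v,a)=\Pr[\,v\leftrightarrow a\mid a\not\leftrightarrow F-a\,].$$

If $v\not\leftrightarrow F-a$, then either $v$ is unserviced or $a$ is the only facility in its component. Therefore

$$f(v,F-a)=f(v,F)+f_a\,s(v,a). \tag{2}$$

For a node set $X$, let $C_X$ be the set of surviving edges in the components that meet $X$. We use the following theorem of van den Berg et al. (2006, Theorem 2.1). *Let $X$ and $Y$ be disjoint. Conditionally on $X\not\leftrightarrow Y$, any two functions of $(C_X,C_Y)$ that are nondecreasing in $C_X$ and nonincreasing in $C_Y$ have nonnegative covariance.* The next lemma collects two known consequences. Part (ii) appears in Lemma 2 of Kozma and Nitzan (2024) and its proof.

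**Lemma 2.1** *Let $a\in F$ and $B=F-a$.*

*(i) For all node sets $Y$ and $Z$,*
$$f(a,B\cup Y\cup Z)\ge f(a,B\cup Y)\prod_{o\in Z}(1-s(o,a)).$$

*(ii) Let $\mathcal D$ be the event that the nodes of $F$ lie in distinct components. Then $s(v,a)\le\Pr[v\leftrightarrow a\mid\mathcal D]$ for every $v$. Consequently $\sum_{a\in F}s(v,a)\le1$.*

*Proof* Condition on $a\not\leftrightarrow B$. For any set $X$ and node $o$, the events $a\leftrightarrow X$ and $a\leftrightarrow o$ are nondecreasing in $C_a$. Their complements are therefore nonnegatively correlated. Adding the nodes of $Z$ one at a time gives (i).

The event that the nodes of $B$ lie in distinct components is nonincreasing in $C_B$. Conditioning on it as well cannot lower the probability of $v\leftrightarrow a$. This is the first claim of (ii). The second follows because the events $v\leftrightarrow a$, $a\in F$, are disjoint on $\mathcal D$. □

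We also use the *gluing inequality*. In a finite graph with independent edges, for nodes $v,b$ and a nonempty node set $A$,
$$\Pr[v\leftrightarrow b]\ \ge\ \Pr[v\leftrightarrow A]\,\min_{x\in A}\Pr[x\leftrightarrow b].$$
This is Conjecture 1 of Kozma and Nitzan (2024). It was proved by AI systems in 2026. For proofs see OpenAI (2026), Gouéré (2026), Blanc-Renaudie (2026) and Jorritsma (2026). We need it in the following form, where a maximum over the empty set is 0.

**Lemma 2.2** *For every node $v$ and all node sets $B$ and $X$,*
$$f(v,B)\le f(v,B\cup X)+\max_{x\in X}f(x,B).$$

*Proof* The claim is trivial if $B$ or $X$ is empty. Otherwise contract $B$ to a node $b$ and apply the gluing inequality with $A=(X\setminus B)+b$. Then use $(1-\alpha)(1-\beta)\ge1-\alpha-\beta$. □

Finally, we will use two elementary bounds: $1-s\ge4^{-s}$ for $0\le s\le1/2$, and $\prod_i(1-s_i)\ge1-\sum_is_i$ for $s_i\in[0,1]$.

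## 3 An algorithm for the node risk

### 3.1 Stable sets and local search

**Definition 3.1** For $\zeta\ge0$, a set $F\subseteq S$ is *$\zeta$-stable in $S$* if $N(F-a+v)\ge N(F)-\zeta$ for all $a\in F$ and $v\in S$.

By (1), stability says that $f(v,F-a)\le f_a+\zeta$. That is, each facility stands at nearly the site that would be most exposed in its absence. By (2), an equivalent condition is

$$f(v,F)\le f_a\,(1-s(v,a))+\zeta\qquad\text{for all }a\in F,\ v\in S. \tag{3}$$

The algorithm LOCAL-SEARCH starts with any $k$ sites. Let $\eta=1/(1000n)$. In each round it estimates $N(F)$ and all values $N(F-a+v)$, for $a\in F$ and $v\in S\setminus F$, with relative error at most $\eta/10$. If some exchange lowers the estimate by a fraction of at least $\eta/2$, the algorithm makes that exchange. Otherwise it stops.

**Lemma 3.1** *LOCAL-SEARCH runs in polynomial time. Its output $F$ consists of $k$ sites and is $\zeta$-stable in $S$ for $\zeta=N(F)/(1000n)\le R(F)/1000$.*

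*Proof* The Appendix shows how to obtain the estimates. Each exchange multiplies $N$ by at most $1-\eta/4$. Unless $F=V$, we have $\prod_eq_e\le N(F)\le n$, so the number of rounds is polynomial in the input size. When the algorithm stops, no exchange gives a value below $(1-\eta)N(F)$. □

### 3.2 The approximation ratio

We compare a stable set $F$ with an arbitrary placement $O$, looking for a facility of $F$ that $O$ serves poorly. As in the analysis of local search for $k$-median (Arya et al. 2004), we set aside the facilities that capture certain nodes of $O$.

The difficulty is that a remaining facility may have small shares in many nodes of $O$, and these nodes might jointly serve it very well. Lemma 2.2 rules this out for the nodes that $F$ serves well, however many there are. The other nodes are handled by counting.

**Proposition 3.1** *Let $F$ be a set of $k$ sites that is $\zeta$-stable in $S$, and let $O\subseteq S$ with $|O|\le k$. Put $\gamma=\max_{v\in S}f(v,F)$ and $\delta=\max_{v\in S}f(v,O)$. Then*
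$$\gamma\le\frac{125}{6}\,\delta+6\zeta.$$

*Proof* We may assume $\gamma>6\zeta$. Let $\gamma'=\gamma-\zeta$. By (3), $f_a\ge\gamma'$ for every $a\in F$. Split $O$ into
$$Y=\{o\in O: f(o,F)\le\gamma'/5\}\qquad\text{and}\qquad Z=O\setminus Y.$$
If $Z$ is empty, Lemma 2.2 with $B=F$ and $X=O$ gives $\gamma\le\delta+\gamma/5$, and we are done. Suppose that $Z$ is not empty.

We first choose a facility. By Lemma 2.1(ii), at most one facility has a share above $1/2$ in any given node. Hence at least $k-|Y|\ge|Z|$ facilities have a share of at most $1/2$ in every node of $Y$. The shares of all facilities in the nodes of $Z$ add up to at most $|Z|$. By averaging, some $a\in F$ satisfies

$$s(y,a)\le\tfrac12\ \text{ for all }y\in Y,\qquad\sum_{o\in Z}s(o,a)\le1. \tag{4}$$

Let $B=F-a$. By (2) and (4), every $y\in Y$ has
$$f(y,B)\le\frac{\gamma'}5+\frac{f_a}2\le\frac7{10}f_a.$$
Lemma 2.2 with $v=a$ and $X=Y$ now gives $f(a,B\cup Y)\ge\frac3{10}f_a$. Since $a$ is a site, Lemma 2.1(i) yields

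$$\delta\ge f(a,O)\ge f(a,B\cup O)\ge\frac3{10}P,\qquad\text{where }P=f_a\prod_{o\in Z}(1-s(o,a)). \tag{5}$$

It remains to bound $P$. Let $o_1\in Z$ maximize $s(o,a)$, and put $s_1=s(o_1,a)$. By (4), the other shares in $Z$ add up to at most $1-s_1$, so $P\ge f_a(1-s_1)s_1$.

*Case 1* $s_1\le1/2$. Then the bound $1-s\ge4^{-s}$ and (4) give $P\ge f_a/4\ge\gamma'/4$.

*Case 2* $1/2<s_1\le4/5$. Then $P\ge\gamma'(1-s_1)s_1\ge\frac4{25}\gamma'$.

*Case 3* $s_1>4/5$. By (3) and the definition of $Z$,
$$f_a(1-s_1)\ge f(o_1,F)-\zeta\ge\gamma'/5-\zeta>0.$$
Hence $P\ge\frac4{25}(\gamma'-5\zeta)$.

In every case $P\ge\frac4{25}(\gamma-6\zeta)$, and (5) completes the proof. □

**Proposition 3.2** *Under independent edge failures, LOCAL-SEARCH is a 21-approximation algorithm for MIN-NODE-RISK when $S=V$. It is a 22-approximation algorithm for an arbitrary set of sites.*

*Proof* Let $F$ be the output and let $O$ be optimal. If $S=V$, Proposition 3.1 and Lemma 3.1 give
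$$R(F)\le\tfrac{125}6R(O)+0.006R(F),$$
so $R(F)\le21R(O)$.

In general, Lemma 2.2 with $B=F$ and $X=O$ gives $f(v,F)\le f(v,O)+\gamma$ for every $v\in V$. Hence $R(F)\le\frac{131}6R(O)+0.006R(F)$, and $R(F)\le22R(O)$. □

## 4 An algorithm for the network risk

We show that the same output also approximates the network risk. We first prove that a stable set nearly minimizes $N$, and then relate $N$ to $U$.

### 4.1 The expected number of unserviced components

**Proposition 4.1** *Let $F$ be a set of $k$ sites that is $\zeta$-stable in $S$, and let $O\subseteq S$ with $1\le|O|\le k$. Then $N(F)\le4.25N(O)+k\zeta$.*

*Proof* Define
$$t_o=\max\{f(o,F)-\zeta,\,0\},\qquad t=\max_{o\in O}t_o,\qquad d_a=f(a,(F-a)\cup O).$$
By (3), $t_o\le f_a(1-s(o,a))$ for all $o\in O$ and $a\in F$. In particular $f_a\ge t$. By Lemma 2.1(i), $d_a\ge f_a\prod_{o\in O}(1-s(o,a))$. We claim that every $a\in F$ satisfies

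$$3t-\sum_{o\in O}s(o,a)(3t-t_o)\le4.25\,d_a. \tag{6}$$

*Case 1* All shares $s(o,a)$ are at most $1/2$. Let $\ell$ be their sum. The left side of (6) is at most $t(3-2\ell)$, and $d_a\ge t\,4^{-\ell}$. The claim follows from $(3-2\ell)4^{\ell}\le8/(e\ln2)<4.25$.

*Case 2* Some $o_1\in O$ has $s_1=s(o_1,a)>1/2$. Let $\ell$ be the sum of the other shares, and let $M=3t(1-s_1)+s_1t_{o_1}$. Then $0\le M\le2t$ and $M\le4f_a(1-s_1)$. The left side of (6) is at most $M-2t\ell\le M(1-\ell)$. If $\ell\ge1$, this is nonpositive. Otherwise it is at most $4f_a(1-s_1)(1-\ell)\le4d_a$.

Now sum (6) over $a\in F$. By Lemma 2.1(ii),
$$4.25\sum_{a\in F}d_a\ \ge\ 3tk-\sum_{o\in O}(3t-t_o)\ \ge\ \sum_{o\in O}t_o.$$
The sum $\sum_ad_a$ is the expected number of components with exactly one node of $F$ and no node of $O$. It is therefore at most $N(O)-N(F\cup O)$. By (1),
$$N(F)\le N(F\cup O)+\sum_{o\in O}f(o,F)\le N(F\cup O)+4.25\big(N(O)-N(F\cup O)\big)+k\zeta.$$
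The right side is at most $4.25N(O)+k\zeta$. □

### 4.2 Separating three nodes

The quantity $N$ could be much larger than $U$ if a rare event broke the network into many pieces at once. Gladkov (2024) showed that independent edges cannot imitate three nodes that are, with constant probabilities, either all joined or all separated. We need a bound of this kind that remains strong for very small probabilities.

**Lemma 4.1** *Let $r,a,b$ be distinct nodes, and let $z$ be the probability that they lie in three different components. Put $x=f(r,\{a,b\})$, $y_a=f(a,\{r,b\})$ and $y_b=f(b,\{r,a\})$. Then*
$$z\le x^{1/3}\sqrt{y_ay_b}.$$

*Proof* It suffices to prove $z\le x^\theta\sqrt{y_ay_b}$ for each fixed $0<\theta<1/3$. We use induction on the number of edges, discarding loops.

If no edge meets $r$, then $x=1$ and $z=y_a=y_b$. Suppose an edge $e$ joins $r$ to $a$. Compared with $G-e$, the values $z,x,y_a$ are multiplied by $q_e$, and $y_b$ is unchanged. The claim follows from $q_e\le q_e^{\theta+1/2}$. An edge from $r$ to $b$ is treated in the same way.

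Now let $e$ join $r$ to a node $v\notin\{a,b\}$, and let its survival probability $p$ vary in $[0,1]$. The functions $z,x,y_a,y_b$ are positive and affine in $p$. Put
$$h(p)=\ln z-\theta\ln x-\tfrac12(\ln y_a+\ln y_b).$$
The induction hypothesis, applied with $e$ deleted and with $e$ contracted, gives $h(0)\le0$ and $h(1)\le0$.

Let $\mathcal D$ be the event defining $z$. For $0<p<1$ define
$$\alpha=\Pr[v\leftrightarrow\{a,b\}\mid r\not\leftrightarrow\{a,b\}],\qquad\lambda=\Pr[v\leftrightarrow\{a,b\}\mid\mathcal D].$$
Let $s_a$ and $s_b$ be the shares of $a$ and $b$ in $v$ with respect to the set $\{r,a,b\}$, and let $\bar s=(s_a+s_b)/2$. By Lemma 2.1(ii), $\lambda\ge2\bar s$.

Restoring $e$ destroys the event $r\not\leftrightarrow\{a,b\}$ exactly when $v\leftrightarrow\{a,b\}$, and these two events can hold together only if $e$ has failed. Hence $-(1-p)x'/x=\alpha$. The same argument gives the values $\lambda$, $s_a$ and $s_b$ for $z$, $y_a$ and $y_b$. Since all four functions are affine,
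$$(1-p)h'=-\lambda+\theta\alpha+\bar s,\qquad(1-p)^2h''=-\lambda^2+\theta\alpha^2+\tfrac12(s_a^2+s_b^2).$$

If $\alpha=0$ for one value of $p\in(0,1)$, then $\alpha=\lambda=\bar s=0$ for all such values, and $h$ is constant. Otherwise consider a point where $h'=0$. There $\theta\alpha+\bar s=\lambda\ge2\bar s$, so $\bar s\le\theta\alpha$. Therefore
$$(1-p)^2h''\ge-(\theta\alpha+\bar s)^2+\theta\alpha^2+\bar s^2=\theta\alpha(\alpha-\theta\alpha-2\bar s)\ge\theta(1-3\theta)\alpha^2>0.$$
Thus $h$ has no interior maximum, and $h\le0$ on $[0,1]$. □

### 4.3 From components to the network risk

**Lemma 4.2** *Let $\psi(u)=1-e^{-u}$. For every nonempty $F\subseteq V$,*
$$U(F)\ge\tfrac12R(F)^2+\tfrac19\psi(N(F)).$$

*Proof* Contract $F$ to a node $r$ and drop $F$ from the notation. We use induction on the number of edges. If $r$ is the only node, both sides are 0. If $R\ge1/8$, then $U\ge R\ge R^2/2+1/9$.

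Otherwise choose a node $a\ne r$ with $f(a)=R<1/8$. Some edge $e$ joins $a$ to another node $v$. Write $q=q_e$ and $p=1-q$. A superscript 0 refers to the graph with $e$ deleted, and a superscript 1 to the graph with $e$ contracted. Put
$$\sigma=f^0(a)-f^1(a),\qquad\Delta=N^0-N^1=\Pr\nolimits^0[a\not\leftrightarrow v].$$

We claim that $\Delta\le3\sigma$. If $v=r$, then $\Delta=\sigma$. Otherwise $\sigma=\Pr^0[a\not\leftrightarrow r,\ v\leftrightarrow r]$. Let $\tau=\Pr^0[v\not\leftrightarrow r,\ a\leftrightarrow r]$, and let $z$ be the probability that $r,a,v$ lie in three different components when $e$ is deleted. Then $\Delta=\sigma+\tau+z$.

By the choice of $a$ we have $0\le f(a)-f(v)=q(\sigma-\tau)$, so $\tau\le\sigma$. Moreover $\Pr^0[r\not\leftrightarrow\{a,v\}]=f^1(a)<1/8$. Lemma 4.1 gives
$$z\le\tfrac12\sqrt{(\sigma+z)(\tau+z)}\le\tfrac12(\sigma+z).$$
Hence $z\le\sigma$, which proves the claim.

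Each of $U$, $N$ and $f(a)$ is the average of its values in the two graphs, with weights $q$ and $p$. Since $R^i\ge f^i(a)$ for $i=0,1$, and $\psi''\ge-1$ on $[0,\infty)$,
$$q(R^0)^2+p(R^1)^2\ge R^2+pq\sigma^2,\qquad q\psi(N^0)+p\psi(N^1)\ge\psi(N)-\tfrac12pq\Delta^2.$$
The induction hypothesis now gives
$$U\ge\tfrac12R^2+\tfrac19\psi(N)+\tfrac12pq\left(\sigma^2-\Delta^2/9\right),$$
and the last term is nonnegative. □

**Proposition 4.2** *Under independent edge failures, LOCAL-SEARCH is a 44-approximation algorithm for MIN-NETWORK-RISK, for every set of sites.*

*Proof* Let $F$ be the output, let $O$ be optimal, and put $u=N(O)$. By Lemma 3.1, $k\zeta\le N(F)/1000$, so Proposition 4.1 gives $N(F)\le4.3u$. Thus $U(F)\le\min\{1,4.3u\}$, while $U(O)\ge\psi(u)/9$ by Lemma 4.2. If $u=0$, then $U(F)=0$. For $u>0$, the ratio of the two bounds is largest at $u=1/4.3$, where it is less than 44. □

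## 5 Extensions and hardness results

Throughout this section every node is a site.

### 5.1 One ranking for all values of $k$

Under a single LRO, the greedy algorithm of Hassin et al. (2017) adds facilities one at a time and never has to move one. For the node risk, this remains possible under independent failures at the price of a constant factor. We combine Proposition 3.1 with the doubling method for incremental problems (see Lin et al. 2010). Let $\delta_k$ be the optimal node risk with $k$ facilities.

**Proposition 5.1** *Under independent edge failures, one can order the nodes in randomized polynomial time so that, for every $k$, the first $k$ nodes have node risk at most $588\,\delta_k$.*

*Proof* Run LOCAL-SEARCH with a set $A\subseteq V$ as the sites, and let $F$ be its output of size $k$. For $a\in F$ and any $v\in V$, Lemma 2.2 and stability in $A$ give
$$f(v,F-a)\le f(v,A)+\max_{x\in A}f(x,F-a)\le R(A)+f_a+\zeta.$$
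So $F$ is $(\zeta+R(A))$-stable in $V$. By Proposition 3.1 and Lemma 3.1,

$$R(F)\le21\delta_k+6.1R(A). \tag{7}$$

Let $\rho_j=14^j\prod_eq_e$ and $A_0=V$. Given $A_{j-1}$ with $R(A_{j-1})\le\rho_{j-1}$, run LOCAL-SEARCH on the sites $A_{j-1}$ for each size $k\le|A_{j-1}|$. Using the estimates of the Appendix, accept every output with $R\le0.95\rho_j$ and none with $R>\rho_j$. The set $A_{j-1}$ itself is accepted. Let $A_j$ be the smallest accepted set.

By (7), $\delta_k\le\rho_j/42$ implies $|A_j|\le k$. In particular, a singleton is reached after polynomially many steps. Order the nodes so that every $A_j$ is a prefix.

For $k<n$, choose $j$ with $|A_j|\le k<|A_{j-1}|$. Then $\delta_k>\rho_{j-1}/42$; for $j=1$ this holds because $\delta_k\ge\rho_0$. The first $k$ nodes contain $A_j$, so their node risk is at most $14\rho_{j-1}<588\delta_k$. □

### 5.2 Expected unserviced demand

Let the nodes have demands $w_v>0$, and put $L(F)=\sum_vw_vf(v,F)$. This is the total demand minus the coverage objective of Hassin et al. (2017). For $L$ we use extra facilities, and obtain a trade-off like that of Lin and Vitter (1992) for metric $k$-median.

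**Proposition 5.2** *Let $0<\varepsilon\le1$, and let $O$ minimize $L$ among sets of $k$ nodes. Under independent edge failures, a randomized algorithm finds a set $A$ with $|A|\le(1+\varepsilon)k$ and $L(A)\le(48/\varepsilon)L(O)$. Its running time is polynomial in the input size, $1/\varepsilon$ and $w_{\max}/w_{\min}$.*

*Proof* We may assume $k<n$. Given prices $\pi_v>0$, start from $A=V$ and add or delete single nodes so as to reduce $N(A)+2\sum_{a\in A}\pi_a$. This value never exceeds $2\sum_v\pi_v$. With estimates of relative error a small multiple of $\pi_{\min}/\sum_v\pi_v$, we can ensure that each move gains at least $\pi_{\min}/2$, and that at the end no move gains more than $\pi_{\min}$. By (1), the final set satisfies
$$f(v,A)\le3\pi_v\quad(v\in V),\qquad f(a,A-a)\ge\pi_a\quad(a\in A).$$
Take shares with respect to $A$. The union bound gives $f(a,O)/f(a,A-a)\ge1-\sum_{o\in O}s(o,a)$. Summing over $a$ and using Lemma 2.1(ii), we obtain

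$$\sum_{a\in A}\frac{f(a,O)}{\pi_a}\ge|A|-k. \tag{8}$$

It remains to find prices. Suppose that $L(O)\le\Lambda\le2L(O)$. We maintain a probability vector $y$ on $V$, initially uniform, and set
$$x_v=y_v+\frac1n,\qquad\pi_v=\frac{4\Lambda x_v}{\varepsilon w_v}.$$
The resulting set has $L(A)\le3\sum_vw_v\pi_v=24\Lambda/\varepsilon$. If $|A|\le(1+\varepsilon)k$, we stop. Otherwise we replace $y$ by $(1-\sigma)y+\sigma u$, where $u$ is uniform on $A$ and $\sigma=1/(2n^2)$.

To count the updates, put $c_v=w_vf(v,O)/\Lambda$, so that $\sum_vc_v\le1$. At an update we have $|A|-k\ge\varepsilon|A|/2$, and (8) gives $\sum_vc_vu_v/x_v\ge2$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, the quantity $\sum_vc_v\ln x_v$ grows by at least
$$\sigma\sum_vc_v\frac{u_v-y_v}{x_v}-\sigma^2n^2\ \ge\ \sigma-\sigma^2n^2=\frac1{4n^2}.$$
Its range has length at most $\ln(n+1)$, so there are at most $4n^2\ln(n+1)$ updates.

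We try as $\Lambda$ all powers of two between $w_{\min}\prod_eq_e$ and $2\sum_vw_v$. We return the set found for the smallest $\Lambda$ that stops within this number of updates. □

### 5.3 Hardness of approximation

The constant in Proposition 3.2 cannot be replaced by an approximation scheme.

**Proposition 5.3** *It is NP-hard to approximate MIN-NODE-RISK within a factor smaller than $5/4$, even on cubic graphs with all $q_e=1/2$.*

*Proof* Vertex cover is NP-hard on cubic graphs (Alimonti and Kann 2000). If $F$ is a vertex cover, then $R(F)\le1/8$. Otherwise two adjacent nodes $u,v$ lie outside $F$. The component of $u$ is $\{u\}$ with probability $1/8$ and $\{u,v\}$ with probability $1/32$. Hence $R(F)\ge5/32$. □

The proof of Proposition 3.1 uses the fact that $O$ protects every site to the same standard. The next result shows that this cannot be dropped.

**Proposition 5.4** *For every fixed integer $\beta\ge2$, it is NP-hard to approximate $\min_{|F|\le k}\max_vw_vf(v,F)$ within a factor of $\beta$, with independent failures and positive weights.*

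*Proof* Let $H$ be a cubic graph with $m$ edges, in which we seek a vertex cover of size $\tau$. Put $\varepsilon=1/(5\beta)$, and choose an integer $D$ with $(1+\varepsilon)^{D/2}>\beta$.

Replace each edge $hh'$ by $D$ internally disjoint paths of the form $h,u,a,u',h'$. The two outer edges of a path fail with probability $1/2$, and the two inner edges with probability $\varepsilon$. Give weight $2^{3D}$ to the nodes of $H$, weight $1/\varepsilon$ to the middle nodes $a$, and weight 1 to the rest. Set $k=\tau+Dm$.

Given a cover of size $\tau$, open its nodes. On each path also open the neighbor of the endpoint outside the cover, or either neighbor if both endpoints are in it. The objective is then at most 1.

Conversely, let $F$ have value at most $\beta$. Each path has an interior facility, since otherwise its middle node has weighted risk at least $1/(4\varepsilon)>\beta$. Mark the nodes of $H$ that are in $F$, and one endpoint of each path with more than one interior facility. At most $\tau$ nodes are marked.

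Suppose that both ends of an edge $hh'$ are unmarked. Each of its $D$ paths then has exactly one facility. For one end, say $h$, the neighbor of $h$ is not a facility on at least $D/2$ of these paths. On each such path, one of the first two edges fails with probability $(1+\varepsilon)/2$. On each other path at $h$, the first edge fails with probability $1/2$. Hence $w_hf(h,F)\ge(1+\varepsilon)^{D/2}>\beta$, a contradiction. The marked nodes therefore form a vertex cover. □

Independence cannot be dropped either. In the reduction of Hassin et al. (2017, Proposition 5.1) for three LROs, both risks can be made zero exactly when a three-dimensional matching exists. So with three LROs it is NP-hard to achieve any finite ratio.

## 6 Conclusions

Under independent edge failures, a local minimum of the expected number of unserviced components is within a constant factor of optimal for both the node risk and the network risk. This holds on every undirected network with unweighted nodes, and it needs no extra facilities.

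Three questions remain. The best ratio for the node risk lies between $5/4$ and 21. Our result on expected unserviced demand uses extra facilities, and we do not know whether a constant ratio is possible without them for unit demands. Finally, two LROs can be handled exactly, and it would be interesting to know whether a mixture of two independent failure scenarios admits a constant ratio.

## Appendix: Estimating $N$ and $R$

We show that $N(F)$ and $R(F)$ can be estimated with relative error $\eta$ in time polynomial in the input size and $1/\eta$. The method is that of Karger (1999). A cut is said to fail if all its edges fail. We use two results.

1. (Karger 1999) Suppose that the likeliest cut of a graph on at most $n$ nodes fails with probability $\pi\le n^{-4}$. In randomized time polynomial in the input size and $1/\eta$, one can list a family of cuts such that the probability that some unlisted cut fails is at most $\eta\pi$.
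2. (Karp et al. 1989) The probability that a formula in disjunctive normal form is satisfied by independent Boolean variables has a fully polynomial randomized approximation scheme.

The case $F=V$ is trivial. Also $R(\emptyset)=1$, and $N(\emptyset)=1+N(\{v\})$ for any node $v$. In the remaining cases, contract $F$ to one node. Let $\pi$ be the largest failure probability of a cut in the contracted graph, which is found by a minimum cut computation. The failure of this cut leaves a fixed node unserviced, so $\pi\le R(F)\le N(F)$.

Number the nodes $v_1,\dots,v_n$. By (1),
$$N(F)=\sum_{i=1}^nf(v_i,F\cup\{v_1,\dots,v_{i-1}\}).$$
It therefore suffices to estimate $f(v,F')$, for a given $F'\supseteq F$, with additive error $\eta\pi/n$.

If $\pi>n^{-4}$, direct sampling does this in polynomial time. Otherwise list the cuts given by result 1, with $\eta/(2n)$ in place of $\eta$. The event $v\not\leftrightarrow F'$ occurs exactly when some cut separating $v$ from $F'$ fails. Keeping only the listed cuts changes its probability by at most $\eta\pi/(2n)$.

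What remains is a formula in disjunctive normal form of polynomial size, and its probability is at most $R(F)$. Result 2 estimates it with additive error $\eta R(F)/(2n)$. The total error in this case is at most $\eta R(F)/n$ per term, which is also sufficient because $R(F)\le N(F)$. Taking medians of repeated estimates makes the probability of error exponentially small.

## References

Alimonti P, Kann V (2000) Some APX-completeness results for cubic graphs. Theor Comput Sci 237:123–134

Arata K, Iwata S, Makino K, Fujishige S (2002) Locating sources to meet flow demands in undirected networks. J Algorithms 42:54–68

Arya V, Garg N, Khandekar R, Meyerson A, Munagala K, Pandit V (2004) Local search heuristics for $k$-median and facility location problems. SIAM J Comput 33:544–562

Blanc-Renaudie A (2026) Notes on Kozma and Nitzan's proof of $\theta(p_c)=0$. arXiv:2610.10502

Ceccarello M, Fantozzi C, Pietracaprina A, Pucci G, Vandin F (2017) Clustering uncertain graphs. Proc VLDB Endow 11:472–484

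Colbourn CJ, Xue G (1998) A linear time algorithm for computing the most reliable source on a series-parallel graph with unreliable edges. Theor Comput Sci 209:331–345

Eiselt HA, Gendreau M, Laporte G (1992) Location of facilities on a network subject to a single-edge failure. Networks 22:231–246

Gladkov N (2024) Percolation inequalities and decision trees. arXiv:2408.08457

Gouéré JB (2026) On the proof of the Kozma–Nitzan conjecture. arXiv:2610.30063

Hassin R, Ravi R, Salman FS (2017) Multiple facility location on a network with linear reliability order of edges. J Comb Optim 34:931–955

Hassin R, Ravi R, Salman FS, Segev D (2020) The approximability of multiple facility location on directed networks with random arc failures. Algorithmica 82:2474–2501

Hochbaum DS, Shmoys DB (1985) A best possible heuristic for the $k$-center problem. Math Oper Res 10:180–184

Jorritsma J (2026) Exploration-based proof of the Kozma–Nitzan inequality. arXiv:2612.12949

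Karger DR (1999) A randomized fully polynomial time approximation scheme for the all-terminal network reliability problem. SIAM J Comput 29:492–514

Karp RM, Luby M, Madras N (1989) Monte-Carlo approximation algorithms for enumeration problems. J Algorithms 10:429–448

Khanna S, Lucier B (2014) Influence maximization in undirected networks. In: Proceedings of the 25th ACM-SIAM symposium on discrete algorithms, pp 1482–1496

Kozma G, Nitzan S (2024) A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality. arXiv:2401.12397

Lin G, Nagarajan C, Rajaraman R, Williamson DP (2010) A general approach for incremental approximation and hierarchical clustering. SIAM J Comput 39:3633–3669

Lin JH, Vitter JS (1992) Approximation algorithms for geometric median problems. Inf Process Lett 44:245–249

Melachrinoudis E, Helander ME (1996) A single facility location problem on a tree with unreliable edges. Networks 27:219–237

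OpenAI (2026) Critical bond and site percolation on the cubic lattice. Preprint, github.com/openai/math

Santivanez J, Melachrinoudis E (2007) Location of a reliable center on a tree network. Oper Res Int J 7:419–445

van den Berg J, Häggström O, Kahn J (2006) Some conditional correlation inequalities for percolation and related processes. Random Struct Algorithms 29:417–435

Wolle T (2002) A framework for network reliability problems on graphs of bounded treewidth. In: Proceedings of ISAAC 2002, LNCS, vol 2518, pp 137–149
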